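# Strict Risk Aversion Makes Optimal Stopping Easier to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse objectives are generally expected to need more data than expected reward. We show that in optimal stopping they can need polynomially less. For every spectral risk measure with a bounded spectrum, we determine how many trajectories are needed to learn an $\varepsilon$-optimal stopping rule from a class of $2^D$ rules containing an optimal one. For small $\varepsilon$ and large $D$, the answer is $\Theta(D\,\omega(\varepsilon)/\varepsilon^2)$, where $\omega$ is an explicit measure of the flatness of the spectrum. The constants are universal, and there is no dependence on the horizon. The cost per bit falls below the risk-neutral order $\varepsilon^{-2}$ exactly when the spectrum is strictly decreasing on its support. It is $\varepsilon^{-3/2}$ for the Gini criterion and for any linear tilt of Conditional Value at Risk (CVaR). No margin, density, or smoothness assumption is made on the process. The gain comes from the order structure of stopping times and is impossible in general two-action problems. CVaR itself has exponent $3/2$ when rewards have bounded densities and a high reward is always reachable. In that setting, regret is also quadratic in the uniform error of the continuation values.

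## 1 Introduction

**Learning risk-averse stopping rules.** Simulation methods learn stopping rules from sampled trajectories [3, 17]. Jeong and Hong [13] extend deep optimal stopping to the CVaR of the stopped reward. They argue that stopping removes several difficulties of risk-sensitive reinforcement learning, and they prove that a pathwise gradient method reaches approximate stationarity. We ask the corresponding statistical question: how many trajectories does a globally near-optimal rule require, and how does the answer depend on the risk measure?

**Sample complexity of optimal stopping.** One trajectory evaluates every stopping rule. Uniform convergence therefore gives bounds of order $D/\varepsilon^2$, up to logarithms, for a class of complexity $D$ [12]. Belomestny [4, 5] obtains faster rates for expected reward under a *margin condition*, which says that stopping and continuing are rarely almost tied. Margin conditions originate in classification [18] and are also used for stopping diffusions [10]. They are hypotheses on the unknown solution, and they fail for martingale rewards. In classification, an option to abstain can replace them [7].

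**The statistical price of risk aversion.** General bounds for static risk measures keep the exponent of $\varepsilon^{-2}$ and add a risk-dependent factor [9, 16, 23]. Kitagawa and Tetenov [14] show that the rate $n^{-1/2}$ is minimax for treatment choice under rank-dependent welfare, the family of objectives studied here. When the tail criterion also covers the randomness of the sample, learning can be slower still [6]. We know of no earlier result in which risk aversion improves the minimax rate for stopping.

**Why stopping is different.** A spectral objective is a maximum of expected utilities. Suppose two stopping times both nearly attain the optimal value with the same utility. Then so do their minimum and their maximum. Curvature of the objective forces these two ordered times to have almost the same reward law. But the utility at the later time is almost a mean-preserving spread of the utility at the earlier one. Hence the two utilities are close *on each path*, in mean square. This is the conclusion that a margin condition normally supplies. The argument is similar in spirit to that for the Coulomb gap, where stability of a ground state limits the number of nearly tied sites [11].

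**Contributions.**

- We prove a variance bound for near-optimal rules that holds in every bounded stopping problem (Theorem 3.5).
- We determine the sample complexity of large policy classes for every bounded spectrum (Theorem 4.2). Every exponent between $3/2$ and $2$ occurs (Corollary 4.3).
- We show that general two-action problems need order $D/\varepsilon^2$ samples for every such spectrum (Proposition 4.4).
- For CVaR with regular rewards, we obtain the sharp leading term $D/(\beta\varepsilon)^{3/2}$, although expected reward still needs $D/\varepsilon^2$ on the same processes (Theorem 5.3). We also obtain a quadratic error bound for regression methods (Corollary 5.4).

## 2 Optimal stopping and spectral risk

### 2.1 Stopping rules

**Setup.** Let $(S_t)_{t=0}^T$ have unknown law $P$ and natural filtration $(\mathcal F_t)$. The rewards are $R_t=g_t(S_t)\in[0,1]$. A *rule* $\psi$ is a sequence of nonnegative measurable functions $\psi_t(S_0,\dots,S_t)$ with sum one. Here $\psi_t$ is the probability of stopping at $t$ given the path.

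Let $U$ be uniform on $(0,1)$ and independent of the process. Let $\mathcal T$ be the set of $\{0,\dots,T\}$-valued stopping times of $\mathcal G_t=\sigma(U)\vee\mathcal F_t$. A rule is realized by
$$\tau_\psi=\min\{t:\psi_0+\dots+\psi_t\ge U\}.$$
Conversely, every $\tau\in\mathcal T$ has the same reward law as the rule $\psi_t=P(\tau=t\mid\mathcal F_T)$. Write $F_\tau$ for the distribution function of $R_\tau$.

Our upper bounds do not use the Markov property. Our lower bounds have $T=1$, so they hold for Markov processes. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 2.2 Spectral optimal stopping

A *spectrum* is a nonincreasing function $w:[0,1]\to[0,\infty)$ with integral one. Put $L=w(0)\ge1$ and $h(p)=\int_p^1w$. For a reward $X\in[0,1]$ with distribution function $F$, define
$$\rho(X)=\int_0^1w(p)\,\mathrm{VaR}_p(X)\,dp=\int_0^1h(F(x))\,dx .$$
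The functional $-\rho$ is a spectral risk measure [1, 15]. The mean has $w=1$, and $\mathrm{CVaR}_\beta$ has $w=\beta^{-1}\mathbf 1_{[0,\beta)}$. The Gini criterion $\mathbb E\min(X,X')$, with $X'$ an independent copy, has $w(p)=2(1-p)$. Set
$$V^*=\sup_{\tau\in\mathcal T}\rho(R_\tau),\qquad \mathrm{Reg}(\psi)=V^*-\rho(R_{\tau_\psi}).$$

**Definition 2.1 (Sample complexity).** Let $D\ge1$ be an integer. A *model* specifies a horizon, a state space, reward functions, and a class $\Pi$ of at most $2^D$ rules. A learner maps $n$ independent trajectories to a rule, which need not lie in $\Pi$. Let $n^*(\varepsilon,D)$ be the least $n$ for which every model admits a learner with expected regret at most $\varepsilon$ under every law for which $\Pi$ contains an optimal rule.

## 3 Near-optimal rules within the envelope framework

All proofs are in Appendix A.

### 3.1 Envelope reduction

The function $h$ is convex. For a slope $s\in[0,L]$, define
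$$\chi(s)=\min_{p\in[0,1]}\{h(p)+sp\},\qquad \Delta_s(p)=h(p)+sp-\chi(s).$$
Thus $\Delta_s\ge0$ is the gap between $h$ and its supporting line of slope $-s$. For each nonincreasing function $\mathbf s:[0,1]\to[0,L]$, put
$$u_{\mathbf s}(r)=\int_0^1\chi(\mathbf s(x))\,dx-\int_r^1\mathbf s(x)\,dx .$$
Let $\mathcal U$ be the set of these utilities. They are concave, $L$-Lipschitz, and take values in $[-L,1]$. The next statement is a form of a known extension [2, 20] of the Rockafellar–Uryasev formula [21].

**Proposition 3.1 (Envelope reduction).** If $X\in[0,1]$ has distribution function $F$, then
$$\rho(X)-\mathbb E\,u_{\mathbf s}(X)=\int_0^1\Delta_{\mathbf s(x)}(F(x))\,dx .\tag{1}$$
In particular, $\rho(X)=\max_{u\in\mathcal U}\mathbb E\,u(X)$.

Define the *joint regret* $\mathcal E(\tau,u)=V^*-\mathbb E\,u(R_\tau)\ge0$, and write $\mathcal E(\psi,u)$ for $\mathcal E(\tau_\psi,u)$. Then $\mathrm{Reg}(\psi)=\inf_u\mathcal E(\psi,u)$.

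### 3.2 The flatness modulus

**Definition 3.2.** For $a\ge0$, let $\ell_s(a)$ be the length of the interval $\{p\in[0,1]:\Delta_s(p)\le a\}$. The *flatness modulus* of $w$ is
$$\omega(a)=\sup_{0\le s\le L}s^2\,\ell_s(a).$$

The modulus is large when $w$ is almost a positive constant over a long range of quantile levels.

**Lemma 3.3 (Properties of the modulus).**

**(a)** $\omega$ is nondecreasing, $\omega(a)/a$ is nonincreasing, and $\omega(a)\ge L\min(a,L)$.

**(b)** $\omega(a)\ge\sqrt a/(12L)$ for $0<a\le1$.

**(c)** $\omega(a)\to0$ as $a\to0$ if and only if there is no nondegenerate interval on which $w$ is a positive constant.

**(d)** Suppose $w=0$ on $(b,1]$ and $w(p)-w(q)\ge\lambda(q-p)^k$ for $p<q<b$, where $b\le1$, $\lambda>0$, and $k\ge1$. Then
$$\omega(a)\le L^2\min\{b,\,2(2a/\lambda)^{1/(k+1)}\}+La .$$

### 3.3 Variance control without a margin condition

**Lemma 3.4 (Exchange).** Let $u$ be bounded and measurable, with $\mathcal E(\cdot,u)\ge0$ on $\mathcal T$. Suppose $\mathcal E(\sigma,u)\le a$ and $\mathcal E(\tau,u)\le a$. Put $\alpha=\sigma\wedge\tau$ and $\gamma=\sigma\vee\tau$.

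**(a)** $\mathcal E(\alpha,u)+\mathcal E(\gamma,u)\le2a$.

**(b)** For every $\mathcal G_\alpha$-measurable $\xi\in[0,1]$, we have $\big|\mathbb E[\xi\,(u(R_\gamma)-u(R_\alpha))]\big|\le2a$.

**Theorem 3.5 (Rigidity of near-optimal rules).** Let $u\in\mathcal U$ and $a>0$. If $\sigma,\tau\in\mathcal T$ satisfy $\mathcal E(\sigma,u)\le a$ and $\mathcal E(\tau,u)\le a$, then
$$\mathbb E\big[(u(R_\sigma)-u(R_\tau))^2\big]\le9\,\omega(a).$$

The right side depends only on the risk measure. For the Gini criterion it is $O(\sqrt a)$. For expected reward, a bound of this order is obtained by assuming a margin condition of exponent one [4].

## 4 Minimax sample complexity

### 4.1 The empirical objective

Put $G_{\psi,u}=\sum_t\psi_t\,u(R_t)$. With $P_n$ denoting the average over $n$ trajectories, define
$$\hat\rho(\psi)=\sup_{u\in\mathcal U}P_nG_{\psi,u}.$$
By Proposition 3.1, this is the value of $\rho$ at the empirical law that gives weight $\psi_t^{(i)}/n$ to the reward $R_t^{(i)}$. Our learner maximizes $\hat\rho$ over $\Pi$.

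The next result adapts the localization method for margin conditions [19]. The adaptation is needed because distant utilities can be simultaneously optimal. It applies to any objective with $\rho(R_\tau)=\sup_{u\in\mathcal U}\mathbb E\,u(R_\tau)$ for all $\tau$.

**Proposition 4.1 (Oracle inequality).** Suppose all $u\in\mathcal U$ take values in one interval of length $M$. Let $v$ be nondecreasing, with $v(a)/a$ nonincreasing and $v(a)\ge M\min(a,M)$. Assume that for all $u\in\mathcal U$, $\sigma,\tau\in\mathcal T$, and $a>0$,
$$\mathcal E(\sigma,u),\ \mathcal E(\tau,u)\le a\quad\Longrightarrow\quad\mathbb E\big[(u(R_\sigma)-u(R_\tau))^2\big]\le v(a).\tag{2}$$

Fix $0<\varepsilon\le M$. Put $a_j=2^j\varepsilon$ and $k=\lceil\log_2(M/\varepsilon)\rceil$. Let $N_j\subset\mathcal U$ be an $a_j$-net in the supremum norm, with $N_k$ a singleton. Choose $H_0\ge\dots\ge H_k$ with $H_j\ge\max\{\log|N_j|,\,k-j+1\}$, and put
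$$J=\sum_{j=0}^k\sqrt{v(a_j)H_j}.$$

If $|\Pi|\le2^D$ and $n\ge(Dv(\varepsilon)+J^2)/\varepsilon^2$, then for each $x\ge1$, with probability at least $1-e^{-x}$, every $\psi\in\Pi$ satisfies
$$\mathrm{Reg}(\psi)\le2\min_\Pi\mathrm{Reg}+2\Big(\max_\Pi\hat\rho-\hat\rho(\psi)\Big)+Cx\varepsilon .\tag{3}$$

The three terms in (3) are the approximation, optimization, and sampling errors. The class need not contain an optimal rule.

### 4.2 Matching upper and lower bounds

**Theorem 4.2 (Sample complexity of spectral stopping).** Let $w$ be any spectrum, $D\ge1$, and $0<\varepsilon\le1$.

**(a)** Inequality (3) holds when $n\ge C(D+L/\varepsilon)\,\omega(\varepsilon)/\varepsilon^2$. Moreover,
$$n^*(\varepsilon,D)\le C\Big(D+\frac L\varepsilon\Big)\frac{\omega(\varepsilon)}{\varepsilon^2}.$$

**(b)** If $\omega(\varepsilon)\ge100L\varepsilon$, then
$$n^*(\varepsilon,D)\ge c\,D\,\frac{\omega(\varepsilon)}{\varepsilon^2}.$$

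By Lemma 3.3(b), the hypothesis of (b) holds for all sufficiently small $\varepsilon$. For such $\varepsilon$ and all $D\ge L/\varepsilon$,
$$n^*(\varepsilon,D)\asymp D\,\omega(\varepsilon)/\varepsilon^2$$
with universal constants.

**Corollary 4.3 (Rates).**

**(a)** Define the cost per bit by $K(\varepsilon)=\limsup_{D\to\infty}n^*(\varepsilon,D)/D$. Then $K(\varepsilon)=o(\varepsilon^{-2})$ if and only if $w$ is strictly decreasing where it is positive. Every spectrum has $K(\varepsilon)=\Omega(\varepsilon^{-3/2})$. For each $\eta\in[3/2,2]$, some spectrum has $K(\varepsilon)=\Theta(\varepsilon^{-\eta})$.

**(b)** For $\beta\in(0,1]$ and $\kappa\in[0,1]$, consider the tilted CVaR spectrum
$$w(p)=\beta^{-1}\big(1+\kappa(1-2p/\beta)\big)\mathbf 1\{p<\beta\}.$$
For $\varepsilon\le c$ and $D\ge1/(\beta\varepsilon)$, with universal constants,
$$n^*(\varepsilon,D)\asymp\frac{D}{\beta\,\varepsilon^{3/2}\sqrt{\kappa+\varepsilon}} .$$

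**(c)** Suppose $w$ satisfies the hypothesis of Lemma 3.3(d) with $k=1$. For all small $\varepsilon$ and all $D\ge1$, with constants depending only on $w$,
$$\frac D{\varepsilon^{3/2}}+\frac1{\varepsilon^2}\ \lesssim\ n^*(\varepsilon,D)\ \lesssim\ \frac D{\varepsilon^{3/2}}+\frac{\log^2(1/\varepsilon)}{\varepsilon^2}.$$

Part (b) includes the mean ($\beta=1$, $\kappa=0$), CVaR ($\kappa=0$), and the Gini criterion ($\beta=\kappa=1$). Any fixed positive tilt changes the exponent.

**Finite chains.** Suppose the process is Markov with $D$ nonterminal time–state pairs. For each $u$, the Snell envelope gives an optimal deterministic Markov rule. By Proposition 3.1, one of these $2^D$ rules is optimal for $\rho$. The upper bounds therefore apply to every such chain with no further assumption.

**Neural policies.** Let $\psi_t=\phi_t\prod_{j<t}(1-\phi_j)$, where $\phi_T=1$ and each other $\phi_t$ is the sigmoid of a logit $z_t$. Suppose the logits are $\Lambda$-Lipschitz in a parameter from the unit ball of $\mathbb R^d$, uniformly in time and state. Direct differentiation gives $\sum_t|\partial\psi_t/\partial z_j|\le2\psi_j$. Hence $\mathrm{Reg}$ and $\hat\rho$ are $2L\Lambda$-Lipschitz in the parameter. Passing to a net extends (3) to the whole class, with $D=O(d\log(2+L\Lambda/\varepsilon))$.

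### 4.3 Comparison with two-action problems

In a *two-action problem*, the agent observes $S_0$ and selects one of two rewards that are revealed at time one. Each training sample shows both rewards. Define its sample complexity as in Definition 2.1.

**Proposition 4.4.** For every spectrum and $\varepsilon\le1/(64L)$, two-action problems need at least $cD/(L\varepsilon^2)$ samples.

This is a full-information counterpart of the lower bound in [14]. These problems have all three properties used in [13]: a single reward, action-independent dynamics, and action probabilities summing to one. The faster rate needs more. In a stopping problem, the earlier of two rewards is already known when the choice between them is made.

## 5 CVaR with regular rewards

The CVaR spectrum is flat, and its worst-case cost per bit is $1/(\beta\varepsilon^2)$. Regularity of the rewards can supply the missing curvature. In this section, $\rho=\mathrm{CVaR}_\beta$ with $\beta\in(0,1)$, and rewards may take any values in $[0,\infty)$.

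**Assumption 5.1 (Regular rewards).** There are $f\ge1$ and $p_0,\bar r\in(0,1]$ such that:

**(a)** $\sum_tP(x\le R_t\le y)\le f(y-x)$ for all $x\le y$;

**(b)** $P(R_{t+1}\ge\bar r\mid\mathcal F_t)\ge p_0$ almost surely for $t<T$;

**(c)** $P(\max_tR_t\le\bar r)\ge\beta$.

These conditions do not involve continuation values. After a shift and a rescaling, they hold for the house-selling problems of [13], whose offers are independent with bounded densities and unbounded support.

By (c), every stopped reward has $\mathrm{VaR}_\beta\le\bar r$. By [21], we may therefore take $\mathcal U$ to consist of
$$u_\nu(r)=\nu-\beta^{-1}(\nu-r)^+,\qquad0\le\nu\le\bar r .$$
Then $\hat\rho$ is the sample version of the pathwise objective of [13], maximized over $\nu$. Let $\zeta_\nu$ be the first time at which $R_t\ge\nu$, or $T$ if there is none.

**Lemma 5.2 (CVaR rigidity).** Under Assumption 5.1, suppose $\mathcal E(\sigma,u_\nu)\le a$ and $\mathcal E(\tau,u_\nu)\le a$. If $\sigma,\tau\le\zeta_\nu$, then
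$$P(\sigma\ne\tau)\le\sqrt{8f\beta a}\,/p_0 .\tag{4}$$
For general stopping times, (2) holds with $v(a)=6a/\beta+3\sqrt{8fa}/(p_0\beta^{3/2})$.

Let $n^*_{\rm reg}$ be the sample complexity over laws satisfying Assumption 5.1 with given parameters.

**Theorem 5.3 (Sample complexity of regular CVaR stopping).**

**(a)** For $0<\varepsilon\le1$,
$$n^*_{\rm reg}(\varepsilon,D)\le\frac{C\sqrt f}{p_0}\Big(\frac D{(\beta\varepsilon)^{3/2}}+\frac1{(\beta\varepsilon)^2}\Big).$$

**(b)** Let $\beta\le1/2$ and $(f,p_0,\bar r)=(16,1/8,3/4)$. For $\varepsilon\le c\beta$,
$$n^*_{\rm reg}(\varepsilon,D)\ge cD/(\beta\varepsilon)^{3/2}.$$

**(c)** Over the laws in (b), maximizing expected reward needs at least $cD/\varepsilon^2$ trajectories for $\varepsilon\le c$, even with rewards in $[0,1]$.

The same mechanism benefits any method that estimates continuation values. Let $\nu^*$ maximize $\sup_\tau\mathbb E\,u_\nu(R_\tau)$ over $[0,\bar r]$.

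**Corollary 5.4 (Continuation errors are squared).** Under Assumption 5.1, fix $\nu\in[0,\bar r]$. Let $Q_t$ be the risk-neutral continuation value for the rewards $X_t=\min(R_t,\nu)$. Given adapted approximations $\hat Q_t\le\nu$, let $\hat\tau$ be the first $t<T$ with $X_t\ge\hat Q_t$, or $T$ if there is none. With $\Gamma=\sum_{t<T}|\hat Q_t-Q_t|$,
$$\beta\big(V^*-\mathrm{CVaR}_\beta(R_{\hat\tau})\big)\le2|\nu-\nu^*|+\min\Big\{\frac{32f}{p_0^2}\|\Gamma\|_\infty^2,\ 6\Big(\frac f{p_0^2}\Big)^{1/3}\|\Gamma\|_2^{4/3}\Big\}.$$

## 6 Conclusion

For large policy classes, one modulus of the spectrum determines the sample complexity of risk-averse stopping. Among bounded spectra, the mean and CVaR have the worst exponent, and strict risk aversion lowers the cost per bit. Optimality itself provides the variance control that expected-reward theory has to assume.

**Limitations and future work.** The results are statistical. Inequality (3) includes the optimization error, but we do not show that a gradient method makes it small. It also carries a factor two on the approximation error. The general bounds match only for large $D$, and Corollary 4.3(c) leaves a logarithmic gap in the term independent of $D$. Unbounded spectra are not treated. Assumption 5.1 excludes the max-call benchmark of [13], whose rewards have atoms and no uniform lower bound on the probability of success.

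## A Proofs

### Proof of Proposition 3.1

Fubini's theorem gives $\mathbb E\int_X^1\mathbf s=\int_0^1\mathbf s(x)F(x)\,dx$, which proves (1). The choice $\mathbf s(x)=w(F(x))$ is nonincreasing. It makes the integrand in (1) vanish, because $-w(p)$ is a subgradient of $h$ at $p$. ∎

### Proof of Lemma 3.3

**(a)** Monotonicity is immediate. Let $p^*$ be a zero of the convex function $\Delta_s$, and let $t\ge1$. If $\Delta_s(p)\le ta$, then $\Delta_s(p^*+(p-p^*)/t)\le a$. Hence $\ell_s(ta)\le t\,\ell_s(a)$. Finally, $\Delta_L(p)\le Lp$ gives $\ell_L(a)\ge\min(a/L,1)$.

**(b)** Since $w\le L$ is nonincreasing and has integral one,
$$w\ge1/2\quad\text{on }[0,1/(2L)).\tag{5}$$
Divide this interval into $k=\lceil1/(2\sqrt a)\rceil\le3/(2\sqrt a)$ equal parts. On one part, $w$ varies by at most $L/k$. Let $s\ge1/2$ be the value of $w$ at its midpoint. Then $\Delta_s$ vanishes there and is at most $(L/k)/(4Lk)\le a$ throughout that part. Thus $\omega(a)\ge1/(8Lk)\ge\sqrt a/(12L)$.

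**(c)** If $w=s>0$ on an interval, then $\Delta_s$ vanishes there, so $\omega(0)>0$. Conversely, suppose $\omega(a)\not\to0$. There are $a_j\to0$, slopes $s_j$, and intervals $I_j$ on which $\Delta_{s_j}\le a_j$, with $s_j$ and $|I_j|$ bounded away from zero. Pass to a subsequence along which the slopes and endpoints converge. By joint continuity, some $\Delta_s$ with $s>0$ vanishes on a nondegenerate interval. Then $w=s$ in its interior.

**(d)** Suppose $\Delta_s\le a$ on $[p,p+\ell]\subset[0,b]$. Then
$$2a\ge\Delta_s(p)+\Delta_s(p+\ell)-2\Delta_s(p+\tfrac\ell2)=\int_p^{p+\ell/2}\big(w(x)-w(x+\tfrac\ell2)\big)dx\ge\lambda(\ell/2)^{k+1}.$$
On $[b,1]$, the function $\Delta_s$ has slope $s$. That part of the sublevel set contributes at most $sa\le La$ to $s^2\ell_s(a)$. ∎

### Proof of Lemma 3.4

Part (a) follows from the pathwise identity $u(R_\alpha)+u(R_\gamma)=u(R_\sigma)+u(R_\tau)$.

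For (b), let $A\in\mathcal G_\alpha$. Since $\alpha\le\gamma$, both $\gamma\mathbf 1_A+\alpha\mathbf 1_{A^c}$ and $\alpha\mathbf 1_A+\gamma\mathbf 1_{A^c}$ are stopping times. Their joint regrets are nonnegative, so
$$-\mathcal E(\gamma,u)\le\mathbb E\big[\mathbf 1_A(u(R_\gamma)-u(R_\alpha))\big]\le\mathcal E(\alpha,u).$$
Take $A=\{\xi>z\}$, integrate over $z\in[0,1]$, and use (a). ∎

### Proof of Theorem 3.5

Write $u=u_{\mathbf s}$, $y(r)=\int_r^1\mathbf s$, and $Y_t=y(R_t)\in[0,L]$. Since $u+y$ is constant, we must bound $\mathbb E(Y_\gamma-Y_\alpha)^2$, with $\alpha,\gamma$ as in Lemma 3.4. If $a>L$, this is at most $L^2\le\omega(a)$. Assume $a\le L$, and expand
$$(Y_\gamma-Y_\alpha)^2=(Y_\gamma^2-Y_\alpha^2)+2Y_\alpha(Y_\alpha-Y_\gamma).$$

The variable $Y_\alpha/L$ is $\mathcal G_\alpha$-measurable. By Lemma 3.4(b), the last term has expectation at most $4La\le4\omega(a)$.

The expectation of the first term depends only on the two reward laws. Put
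$$d(x)=\Delta_{\mathbf s(x)}(F_\alpha(x))+\Delta_{\mathbf s(x)}(F_\gamma(x)).$$
By (1), the bound $\rho\le V^*$, and Lemma 3.4(a), we have $\int_0^1d\le2a$. Both $F_\alpha(x)$ and $F_\gamma(x)$ lie in the interval $\{\Delta_{\mathbf s(x)}\le d(x)\}$. Hence, by Lemma 3.3(a),
$$\mathbf s(x)^2\,|F_\gamma(x)-F_\alpha(x)|\le\omega(d(x))\le\omega(a)\big(1+d(x)/a\big).$$

Now $y(r)^2=\int_r^12y\,\mathbf s$. Also $y(x)\le(1-x)\mathbf s(x)$, because $\mathbf s$ is nonincreasing. Therefore
$$\mathbb EY_\gamma^2-\mathbb EY_\alpha^2=\int_0^12y\,\mathbf s\,(F_\gamma-F_\alpha)\le2\omega(a)\int_0^1(1-x)\Big(1+\frac{d(x)}a\Big)dx\le5\omega(a).$$
Adding the two bounds proves the theorem. ∎

### Proof of Proposition 4.1

We have $G_{\psi,u}=\mathbb E[u(R_{\tau_\psi})\mid\mathcal F_T]$. By Jensen's inequality, (2) also bounds the second moment of $G_{\psi,u}-G_{\psi',u}$. For each $u$, choose $\psi[u]\in\Pi$ minimizing $\mathcal E(\cdot,u)$, and write $G_u=G_{\psi[u],u}$. These choices do not depend on the sample.

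**The chain.** Given $(\psi,u)\in\Pi\times\mathcal U$, put $z=\mathcal E(\psi,u)$ and choose $u_j\in N_j$ within $a_j$ of $u$. Then
$$G_{\psi,u}-G_{u_k}=(G_{\psi,u}-G_{\psi,u_0})+(G_{\psi,u_0}-G_{u_0})+\sum_{j<k}(G_{u_j}-G_{u_{j+1}}).$$
The first difference is bounded by $\varepsilon$. The second belongs to a fixed family of at most $e^{D+H_0}$ functions. Its second moment is at most $v(z+\varepsilon)\le(1+z/\varepsilon)v(\varepsilon)$.

The $j$-th summand belongs to a fixed family of at most $e^{2H_j}$ functions. We have $\|u_j-u_{j+1}\|_\infty\le3a_j$ and
$$\mathcal E(\psi[u_j],u_j)\le z+a_j,\qquad\mathcal E(\psi[u_{j+1}],u_j)\le z+5a_j .$$
Change the rule first and the utility second. The second moment of the summand is then at most
$$2v(z+5a_j)+2\min(3a_j,M)^2\le4v(z+5a_j)\le20(1+z/\varepsilon)\,v(a_j).$$

**Concentration.** For a fixed function $g$ with $|g|\le M$, Bernstein's inequality gives
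$$|(P_n-P)g|\le\sqrt{2y\,Pg^2/n}+2My/n$$
with probability at least $1-2e^{-y}$. Use $y=5x(D+H_0)$ for the first family and $y=5xH_j$ for the family of the $j$-th summand. The total failure probability is at most $2e^{-8x}+2\sum_{i\ge2}e^{-3xi}\le e^{-x}$.

Since $v(a_j)\ge M\varepsilon$,
$$M\Big(D+\sum_jH_j\Big)\le\frac{Dv(\varepsilon)+J^2}\varepsilon\le n\varepsilon .$$
Summing along the chain gives, simultaneously for all $(\psi,u)$,
$$|(P_n-P)(G_{\psi,u}-G_{u_k})|\le C\varepsilon\sqrt{x(1+z/\varepsilon)}+Cx\varepsilon\le z/3+Cx\varepsilon .$$

**Conclusion.** Put $W=V^*+(P_n-P)G_{u_k}$. This number does not depend on $(\psi,u)$, because $N_k$ is a singleton. Taking the supremum over $u$ yields
$$W-\tfrac43\mathrm{Reg}(\psi)-Cx\varepsilon\le\hat\rho(\psi)\le W-\tfrac23\mathrm{Reg}(\psi)+Cx\varepsilon .$$
Apply the right inequality to $\psi$ and the left inequality to a minimizer of $\mathrm{Reg}$ over $\Pi$. This gives (3). ∎

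### A testing lemma

All lower bounds use the following form of Assouad's lemma [22].

**Lemma A.1.** Consider laws indexed by $\theta\in\{\pm1\}^D$. The law of $S_0$ does not depend on $\theta$. It carries each label $i\in\{1,\dots,D\}$ with probability $m/D$ and is otherwise unlabeled. The trajectory depends on $\theta$ only through a coin, tossed on label $i$, with success probability $q(S_0)+\theta_i\delta\in[1/8,7/8]$. If $n\le D/(80m\delta^2)$, then for every estimator $(x_i)\in[0,1]^D$ there is a $\theta$ with
$$\mathbb E_\theta[\mathrm{err}]\ge\frac14,\qquad\text{where}\quad\mathrm{err}=\frac1D\sum_i\big|x_i-\mathbf 1\{\theta_i=1\}\big|.$$

*Proof.* The relative entropy of the two coins is at most their chi-squared divergence, which is at most $4\delta^2\cdot64/7\le40\delta^2$. Two sample laws differing only in $\theta_i$ thus have relative entropy at most $40nm\delta^2/D\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Their two expected errors in coordinate $i$ therefore sum to at least $1/2$. Average over $\theta$ and $i$. ∎

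In the stopping examples, $T=1$ and $x_i$ is the probability that the learned rule continues, given label $i$. The class $\Pi$ consists of the $2^D$ rules that continue on a subset of the labels and stop elsewhere.

### Proof of Theorem 4.2

**(a)** Apply Proposition 4.1 with $M=2L$ and $v=9\omega$. Its hypotheses on $v$ follow from Lemma 3.3(a) and Theorem 3.5.

Bronshtein's theorem [8] states that the concave $1$-Lipschitz functions $[0,1]\to[-1,1]$ have a uniform $\eta$-cover of logarithmic size at most $C\eta^{-1/2}$. Apply it to $\mathcal U/L$, and move the centers into the class at the cost of doubling the radius. Since $a_k\le4L$, we also have $k-j+1\le4\sqrt{L/a_j}$. We may therefore take
$$H_j=C\sqrt{L/a_j}.\tag{6}$$
Using $\omega(a_j)\le2^j\omega(\varepsilon)$, we obtain
$$J^2\le C\omega(\varepsilon)\sqrt{L/\varepsilon}\,\Big(\sum_{j\le k}2^{j/4}\Big)^2\le C\,\frac L\varepsilon\,\omega(\varepsilon).$$
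This proves the first claim.

If $\Pi$ contains an optimal rule, integrating (3) shows that the empirical maximizer has expected regret at most $C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ proves the second claim, since $\omega$ is nondecreasing.

**(b)** Choose $s$ so that $\ell=\ell_s(\varepsilon)$ satisfies $s^2\ell\ge\omega(\varepsilon)/2$. Write $\{\Delta_s\le\varepsilon\}=[b,b+\ell]$. The hypothesis gives $s\ell\ge50\varepsilon$, so $\delta=12\varepsilon/(s\ell)$ is at most $1/4$.

Take $m=\ell$. With probability $b$, both rewards are $0$. With probability $1-b-\ell$, both are $1$. On label $i$, let $R_0=1/2$ and let $R_1$ be Bernoulli with mean $1/2+\theta_i\delta$.

The distribution function of the stopped reward equals $A$ on $[0,1/2)$ and $B$ on $[1/2,1)$, where
$$A=b+\frac\ell D\sum_ix_i\big(\tfrac12-\theta_i\delta\big),\qquad B=b+\ell-\frac\ell D\sum_ix_i\big(\tfrac12+\theta_i\delta\big).$$
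The objective $(h(A)+h(B))/2$ is convex in $(x_i)$, so $\Pi$ contains an optimal rule. The objective also equals
$$\chi(s)-s\big(b+\tfrac\ell2\big)+\frac{s\ell\delta}D\sum_i\theta_ix_i+\frac{\Delta_s(A)+\Delta_s(B)}2 .$$
Since $A,B\in[b,b+\ell]$, the last term lies in $[0,\varepsilon]$. Thus
$$\mathrm{Reg}\ge s\ell\delta\cdot\mathrm{err}-\varepsilon=12\varepsilon\cdot\mathrm{err}-\varepsilon .$$
By Lemma A.1, some $\theta$ gives expected regret at least $2\varepsilon$ whenever $n\le D/(80\ell\delta^2)$. This threshold is at least $D\omega(\varepsilon)/(23040\,\varepsilon^2)$. ∎

### Proof of Corollary 4.3

**(a)** Theorem 4.2 gives $K(\varepsilon)\asymp\omega(\varepsilon)/\varepsilon^2$ for small $\varepsilon$. The first two claims follow from Lemma 3.3(c) and (b).

The mean has exponent $2$. For real $k\ge1$, let $w(p)=1+\mathrm{sign}(1-2p)\,|1-2p|^k$. Lemma 3.3(d) applies with $b=1$ and $\lambda=2$. In the other direction, $\Delta_1(p)=|1-2p|^{k+1}/(2k+2)$. Hence $\omega(\varepsilon)=\Theta(\varepsilon^{1/(k+1)})$, and the exponent is $2-1/(k+1)$.

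**(b)** Here $L\le2/\beta$, and $\Delta_{1/\beta}(p)=\kappa(p/\beta-1/2)^2$ on $[0,\beta]$. This gives the lower bound in
$$\omega(\varepsilon)\asymp\beta^{-1}\min\{1,\sqrt{\varepsilon/\kappa}\},$$
where the minimum is $1$ if $\kappa=0$. For $\kappa>0$, the upper bound is Lemma 3.3(d) with $b=\beta$, $k=1$, and $\lambda=2\kappa/\beta^2$. For $\kappa=0$, the same proof gives $\omega(\varepsilon)\le L^2\beta+L\varepsilon$. The condition $\omega(\varepsilon)\ge100L\varepsilon$ holds for $\varepsilon\le c$, so Theorem 4.2 applies.

**(c)** Lemma 3.3(d) gives $\omega(a)\lesssim\sqrt a$ for $a\le4L$. By (6), every term of $J$ is bounded, so $J\lesssim\log(1/\varepsilon)$. Proposition 4.1 gives the upper bound. Theorem 4.2(b) gives the first term of the lower bound.

For the second term, use one label of mass $m=1/(2L)$, and let unlabeled states pay $1$ at both dates. On the label, let $R_0=r$ and let $R_1$ be Bernoulli with mean $1/2+\theta\delta$, where $\delta=16\varepsilon/m\le1/4$.

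Continuing has value $h(m(1/2-\theta\delta))$. By (5), the two possible values differ by at least $m\delta$. Stopping has value $r+(1-r)h(m)$, and we choose $r\in[0,1]$ to make this their midpoint. The objective is convex in $x_1$, so $\mathrm{Reg}\ge(m\delta/2)\,\mathrm{err}=8\varepsilon\cdot\mathrm{err}$. Lemma A.1 gives $n^*(\varepsilon,D)\ge n^*(\varepsilon,1)\ge c/(L\varepsilon^2)$. ∎

### Proof of Proposition 4.4

Take $m=1/(2L)$ and $\delta=8\varepsilon/m\le1/4$. Unlabeled states pay $1$. On label $i$, the two actions pay $Z$ and $1-Z$, where $Z$ is Bernoulli with mean $1/2+\theta_i\delta$. Let $x_i$ be the probability of choosing the first action, and let $\Pi$ consist of the $2^D$ deterministic choices.

The reward is zero with probability $A=m(1/2-\delta)+2m\delta\cdot\mathrm{err}<m$, and the objective is $h(A)$. By (5), the regret is at least $m\delta\cdot\mathrm{err}=8\varepsilon\cdot\mathrm{err}$. Apply Lemma A.1. ∎

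### Proof of Lemma 5.2

For any $\vartheta\in\mathcal T$, Assumption 5.1(a) makes $F_\vartheta$ an $f$-Lipschitz function. The map $z\mapsto\mathbb E\,u_z(R_\vartheta)$ is bounded above by $V^*$ on all of $\mathbb R$. Its derivative $1-F_\vartheta(z)/\beta$ is $(f/\beta)$-Lipschitz. A gradient step from $\nu$ with step size $\beta/f$ therefore gains at least $(F_\vartheta(\nu)-\beta)^2/(2f\beta)$. Hence
$$|F_\vartheta(\nu)-\beta|\le\sqrt{2f\beta\,\mathcal E(\vartheta,u_\nu)}.$$
With Lemma 3.4(a), this gives $|F_\alpha(\nu)-F_\gamma(\nu)|\le\sqrt{8f\beta a}$.

Suppose $\sigma,\tau\le\zeta_\nu$. On $\{\alpha<\gamma\}$ we have $R_\alpha<\nu$. If also $R_{\alpha+1}\ge\nu$, then $\gamma=\alpha+1$. The reward laws have no atoms, so
$$F_\alpha(\nu)-F_\gamma(\nu)=P(\alpha<\gamma,\ R_\gamma\ge\nu)\ge\sum_{t<T}P(\alpha=t<\gamma,\ R_{t+1}\ge\nu)\ge p_0\,P(\alpha<\gamma).$$
The last step uses $\{\alpha=t<\gamma\}\in\mathcal G_t$ and Assumption 5.1(b). This proves (4).

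For general $\sigma$, the difference $u_\nu(R_{\sigma\wedge\zeta_\nu})-u_\nu(R_\sigma)$ lies in $[0,1/\beta]$. Its mean is at most $a$, so its second moment is at most $a/\beta$. Also $\mathcal E(\sigma\wedge\zeta_\nu,u_\nu)\le a$. The same holds for $\tau$. Split $u_\nu(R_\sigma)-u_\nu(R_\tau)$ into these two differences and the difference between the truncated times. By (4), its second moment is at most
$$3\big(2a/\beta+\beta^{-2}\sqrt{8f\beta a}/p_0\big)=v(a).\qquad∎$$

### Proof of Theorem 5.3

**(a)** Apply Proposition 4.1 with $M=1/\beta$ and $v$ from Lemma 5.2. Since $\|u_\nu-u_{\nu'}\|_\infty\le|\nu-\nu'|/\beta$, we may take $H_j=k-j+1$. For $a\le2/\beta$, we have $v(a)\le C\sqrt{fa}/(p_0\beta^{3/2})$. Thus
$$J^2\le\frac{C\sqrt f}{p_0\beta^2}\Big(\sum_{i\ge0}2^{-i/4}\sqrt{i+1}\Big)^2\le\frac{C\sqrt f}{p_0\beta^2}.$$
Integrate (3) and rescale $\varepsilon$ as before.

**(b)** Let $\mu_q=q\,\mathrm{Unif}[\frac34,1]+(1-q)\,\mathrm{Unif}[0,\frac18]$. Put
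$$m=\sqrt{2\beta\varepsilon},\qquad\delta=40m,\qquad\nu_0=\tfrac14+\tfrac\beta2,\qquad r_0=\tfrac{\nu_0}2+\tfrac1{32}.$$
For $\varepsilon\le c\beta$, we have $m<\beta$ and $m\le1/160$. Define the rewards as follows, with $R_1$ independent of $R_0$ in each case.

- On unlabeled states, $R_0\sim\mathrm{Unif}[\frac14,\frac34]$ and $R_1\sim\mu_{1/8}$.
- On label $i$, $R_0\sim\mathrm{Unif}[r_0,r_0+m]$ and $R_1\sim\mu_{1/2+\theta_i\delta}$.

The marginal densities of $R_0$ and $R_1$ are at most $3$ and $8$. We have $P(R_1\ge3/4\mid S_0)\ge1/8$ and $P(\max_tR_t\le3/4)\ge7(1-m)/8\ge\beta$. So Assumption 5.1 holds.

On unlabeled states, $\mathbb E[R_1\mid S_0]<1/4\le R_0$. By Jensen's inequality, stopping there is best for every $u_\nu$. It suffices to consider rules that do so. For such a rule, the reward distribution function $F$ is uniformly within $m$ of that of $\mathrm{Unif}[\frac14,\frac34]$. Hence $|F(\nu_0)-\beta|\le m$, and its $\beta$-quantile is within $m/2$ of $\nu_0$. Concavity in $\nu$ gives
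$$0\le\mathrm{CVaR}_\beta(R_\tau)-\mathbb E\,u_{\nu_0}(R_\tau)\le m^2/(2\beta).\tag{7}$$

For $|\nu-\nu_0|\le m/2$, on label $i$,
$$\mathbb E[\min(R_1,\nu)\mid S_0]-\min(R_0,\nu)=\theta_i\delta\big(\nu-\tfrac1{16}\big)+\tfrac12(\nu-\nu_0)-(R_0-r_0).$$
Since $\nu-1/16\ge5/32$, this quantity has sign $\theta_i$ and magnitude at least $5m$. The rule that continues exactly when $\theta_i=1$ is therefore best for every such $\nu$. It is CVaR-optimal and belongs to $\Pi$. By (7),
$$\mathrm{Reg}\ge\frac{5m^2}\beta\,\mathrm{err}-\frac{m^2}{2\beta}=10\varepsilon\cdot\mathrm{err}-\varepsilon .$$
By Lemma A.1, some $\theta$ gives expected regret at least $3\varepsilon/2$ whenever $n\le D/(128000\,m^3)$.

**(c)** Take $m=1$ and $\delta=10\varepsilon\le1/13$. On label $i$, let $R_0\sim\mathrm{Unif}[\frac14,\frac38]$. Given $S_0$, let $R_1\sim\mu_q$ with
$$q=(16R_0-1)/13+\theta_i\delta\in[\tfrac2{13},\tfrac6{13}].$$
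Both densities are at most $8$, and Assumption 5.1 holds. We have $\mathbb E[R_1\mid S_0]=R_0+13\theta_i\delta/16$. Thus $\Pi$ contains an optimal rule for expected reward, and the regret is $(13\delta/16)\,\mathrm{err}\ge8\varepsilon\cdot\mathrm{err}$. Apply Lemma A.1. ∎

### Proof of Corollary 5.4

Let $\tau^\nu$ be defined as $\hat\tau$ is, with $Q$ in place of $\hat Q$. It maximizes $\mathbb EX_\tau$, and both times are at most $\zeta_\nu$. The Doob decomposition of the Snell envelope gives
$$\mathbb EX_{\tau^\nu}-\mathbb EX_{\hat\tau}=\mathbb E\Big[\sum_{t<\hat\tau}(X_t-Q_t)^++\mathbf 1\{\hat\tau<T\}\,(Q_{\hat\tau}-X_{\hat\tau})^+\Big].$$
By the definition of $\hat\tau$, the term at time $t$ is at most $|\hat Q_t-Q_t|$. All terms vanish on $\{\hat\tau=\tau^\nu\}$.

Put $z=\beta\,\mathcal E(\hat\tau,u_\nu)$, which bounds the left side of the claim. Since $\beta\,\mathcal E(\tau^\nu,u_\nu)\le\min\{z,|\nu-\nu^*|\}$, the identity above and (4) give
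$$z\le|\nu-\nu^*|+\mathbb E\big[\Gamma\,\mathbf 1\{\hat\tau\ne\tau^\nu\}\big],\qquad P(\hat\tau\ne\tau^\nu)\le\sqrt{8fz}/p_0 .$$
If $z\le2|\nu-\nu^*|$, the claim holds. Otherwise, Hölder's inequality yields both
$$z\le2\|\Gamma\|_\infty(8fz/p_0^2)^{1/2}\qquad\text{and}\qquad z\le2\|\Gamma\|_2(8fz/p_0^2)^{1/4}.$$
Solving each inequality for $z$ completes the proof. ∎
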